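# LEARNING STABILIZER CONSTRAINTS WITH FEW ENTANGLING GATES: A TIGHT GATE–COPY TRADEOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feedback between copies lowers the cost of learning an $n$-qubit stabilizer state from order $n^2$ single-copy measurements to order $n$, provided each copy may pass through an arbitrary Clifford circuit. We determine how much of this gain survives when the circuit is small. With at most $g\ge 2n$ two-qubit Clifford gates per copy, the copy complexity is
$$\Theta\Big(n+\frac{n^3}{g\log n}\Big).$$
The lower bound allows ancillas, mid-circuit measurements, and unlimited classical memory and computation. Without entangling gates, every adaptive product-Pauli policy needs $\Omega(n^2/\log n)$ copies, within one logarithm of the elementary upper bound. Linear copy complexity requires $\Omega(n^2/\log n)$ gates, the cost of a general Clifford unitary. These results follow from a bound on the whole learning trajectory: if measurement outcomes come from a fixed set of $2^L$ stabilizer states, then every $n$ copies of a random target yield only $O(L/n+\log n)$ independent relations.

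## 1 INTRODUCTION

Bell sampling learns a stabilizer state from $\Theta(n)$ copies (Montanaro, 2017), whereas nonadaptive single-copy measurements need $\Omega(n^2)$ (Arunachalam et al., 2023). Bittel et al. (2026) recently closed this gap with classical feedback and large Clifford circuits. Anonymous (2027) studies feedback at the opposite end of the hardware range, where each qubit is read in the $X$, $Y$, or $Z$ basis. That policy reuses verified relations to choose later settings. It gains on structured targets but shows no stable gain on random ones. This raises our question: *can any use of past outcomes substitute for entangling gates?*

**One step versus the whole trajectory.** Anonymous (2027, Proposition 5) explains the behavior on random targets by symmetry. Conditioned only on the verified relations, all settings have the same distribution of new rank. That paper notes that unverified statistics might support a better policy. The possibility is real. The same symmetry holds for entangled stabilizer bases, yet the learner of Bittel et al. saves a factor $n$ by acting on relations it has not identified. A lower bound must therefore control the entire posterior, and it must use a property of simple measurements other than symmetry.

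**Description length as the resource.** The property we use is that simple measurements have few possible outcomes. There are $6^n$ product-Pauli eigenstates, and circuits with $g\le n^2$ gates project onto $2^{O(n+g\log n)}$ states. Past outcomes can steer a measurement toward the target, but each relation exposed in this way costs order $n$ bits in the description of the measurement.

Table 1: **Copies needed to learn an $n$-qubit stabilizer state.**

| Single-copy access | Earlier work | This paper |
|---|---|---|
| Nonadaptive | $\Theta(n^2)$ | |
| Adaptive, product Pauli | $\widetilde\Omega(n^{3/2})$ and $O(n^2)$ (Appendix F) | $\Omega(n^2/\log n)$ |
| Adaptive, $g\ge2n$ Clifford gates | | $\Theta(n+n^3/(g\log n))$ |
| Adaptive, any Clifford circuit | $\Theta(n)$ | this rate needs $\Omega(n^2/\log n)$ gates |

**Contributions.** **(1) A trajectory bound for all policies.** We bound the rate at which any adaptive learner finds relations of a random stabilizer state, in terms of the number of its possible measurement outcomes. **(2) A tight tradeoff.** A restarted form of the update of Bittel et al. attains this rate, which determines the copy complexity for every $g\ge2n$. **(3) The limit of product feedback.** On random targets, arbitrary product-Pauli feedback saves at most a logarithmic factor, even when it acts between the qubits of one copy.

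## 2 Problem Formulation: Learning from a Dictionary of Outcomes

Logarithms are to base two. A *code* is an abelian group $G$ of signed Hermitian Pauli operators with $-I\notin G$. Its rank is $\operatorname{rk}G=\log|G|$, and its state is $\rho_G=2^{-n}\sum_{w\in G}w$. Codes of rank $n$ are identified with stabilizer states. The target is such a code $S$, and its elements are its *relations*.

A code $G$ *agrees* with a stabilizer state $M$ if $G\cap(-M)=\varnothing$. Pauli orthogonality gives
$$\ell_M(G):=2^n\operatorname{tr}(\rho_M\rho_G)=\begin{cases}|G\cap M|&\text{if $G$ agrees with $M$,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
We say that outcome $M$ *exposes* the relations in $S\cap M$.

**What may the learner measure?** Fix a set $\mathcal D$ of stabilizer states, called the *dictionary*. A $\mathcal D$-measurement is a POVM whose effects are multiples of states in $\mathcal D$. After merging proportional effects, it is a distribution $p$ on $\mathcal D$ with $\sum_Mp(M)2^n\rho_M=I$. On $\rho_G$ it returns $M$ with probability $p(M)\ell_M(G)$.

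A $\mathcal D$-learner applies one such measurement to each of $T$ fresh copies. Its choices and its output may depend arbitrarily on earlier outcomes and on private randomness.

**What is a gate budget?** A *$g$-gate measurement* uses ancillas in $|0\rangle$, single-qubit Clifford gates, single-qubit Pauli measurements, and at most $g$ two-qubit Clifford gates between arbitrary pairs. Every operation may depend on earlier outcomes, including those from the same copy. The case $g=0$ contains product-Pauli readout.

Let $N(n,g)$ be the least number of copies with which an adaptive learner using $g$-gate measurements identifies every stabilizer state with probability at least $2/3$.

## 3 Method: Restarted Feedback

Here we ignore signs and work in $\mathbb F_2^{2n}$ with its symplectic form. A measurement basis is a Lagrangian subspace $E$. Bittel et al. (2026) move $E$ toward the target until the two coincide. We stop their walk after $k$ updates, extract the exposed relations, and restart. The restarts keep every basis within $k$ dimensions of the computational basis.

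**Algorithm 1** Finding $r$ relations with walk length $k$

1. Set $E$ to the span of $Z_1,\dots,Z_n$.
2. Repeat $k$ times:
   - Measure two copies in basis $E$. Let $f:E\to\mathbb F_2$ record where their eigenvalues differ.
   - Draw $y$ uniformly subject to $\langle y,a\rangle=f(a)$ for all $a\in E$.
   - Replace $E$ by $(E\cap y^\perp)+\operatorname{span}\{y\}$.
3. Measure $3n+10$ copies in basis $E$. Store the subspace whose eigenvalues are constant over the batch, together with its signs.
4. Perform steps 1–3 a total of $\lceil24r/k\rceil$ times and return the span of the stored relations.

**Theorem 1 (Achievable rate).** *Let $1\le k\le r\le n$ and $s=\lfloor\frac12\log n\rfloor\ge1$. For every stabilizer state, Algorithm 1 finds at least $r$ independent relations with probability at least $2/3$. It uses $O(nr/k)$ copies and polynomial time. Its dictionary has size $2^{O(nk)}$, and each measurement needs no ancillas and at most*
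$$(1+o(1))\,n\lceil k/s\rceil+O\big(k^2/\log(2k)\big)$$
*two-qubit gates.*

Appendix E gives the proof.

## 4 Theory: How Much Can Feedback Gain?

### 4.1 A rate bound for every policy

**Theorem 2 (Dictionary bound).** *There are absolute constants $c,C>0$ with the following property. Let $|\mathcal D|\le2^L$, put*
$$\kappa=L/n+\log n,$$
*and let $C\kappa\le r\le n$. Draw $S$ uniformly from the $n$-qubit stabilizer states. A $\mathcal D$-learner using*
$$T\le c\,nr/\kappa$$
*copies outputs $r$ independent relations of $S$, even up to sign, with probability at most $2^{-c\kappa r}$.*

For $L\ge n\log n$, Theorem 1 with $k=\Theta(L/n)$ supplies a dictionary that attains this rate. Counting the outcomes of small circuits then gives the main result.

**Theorem 3 (Gate–copy tradeoff).** *Uniformly over $g\ge2n$,*
$$N(n,g)=\Theta\Big(n+\frac{n^3}{g\log n}\Big).$$
*For $0\le g<2n$, we have $N(n,g)=\Omega(n^2/\log n)$ and $N(n,g)=O(n^2)$.*

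### 4.2 Proof mechanism

By Equation 1, an outcome that exposes $j$ independent relations has likelihood ratio $2^j$ against the maximally mixed state. For a fixed outcome and a random target, this has probability $O(2^{-j^2/2})$. A union bound over the dictionary caps $j$ at $O(\sqrt L)$, which gives only $\Omega(n^{3/2})$ copies for product measurements. Theorem 2 requires showing that the learner can rarely *find* the informative measurements.

**A revealed span.** The analysis maintains a code $G_t\subseteq S$. It absorbs every outcome that exposes much more than $\kappa$ new relations, and every subspace that has been exposed order $n$ times per dimension. Outside $G_t$, each copy contributes $O(\kappa)$ bits of log-likelihood. Repeated exposure can add only $O(T\kappa/n)$ dimensions, so the task is to show that large new exposures are rare.

**Typical outcomes do not steer.** Consider the candidates for the next value of $G_t$, weighted by likelihood. Their total weight grows significantly only through outcomes of conditional probability $2^{-\Omega(n)}$, which we call coincidences. This rests on a deviation bound for random codes with exceptional weight $2^{-\Omega(n^2)}$.

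**Coincidences are limited by description length.** Naming a dictionary element takes $L$ bits, so it can account for only $O(L/n)$ coincidences. Each coincidence affects the log-likelihood by $O(\kappa)$, and is charged only once over the whole trajectory. The resulting $O(\kappa^2)$ bits per large exposure cannot offset its cost of $j^2/2$ bits when $j\gg\kappa$.

## 5 Consequences: Product Readout, Depth, and Promises

### 5.1 RQ1: Can a richer policy state help product measurements?

**Corollary 1 (Rank trajectory).** *On a uniformly random target, with probability $1-o(1)$, a learner using adaptive single-qubit Pauli measurements on $T$ copies does not output a list of more than $O((1+T/n)\log n)$ independent true relations.*

This is Theorem 2 with $L=n\log6$. The elementary procedure in Appendix E.3 finds one relation per $O(n)$ copies. Exact Bayesian lookahead and retention of all unverified statistics therefore improve that rate by at most $O(\log n)$.

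### 5.2 RQ2: Can shallow circuits match Bell sampling?

**Corollary 2 (Gates and depth).** *We have $N(n,g)=O(n)$ if and only if $g=\Omega(n^2/\log n)$. Adaptive Clifford measurements of depth $d\ge1$ on $O(n)$ qubits need $\Omega(n^2/(d\log n))$ copies.*

Both claims follow from Theorem 3, the second with $g=O(nd)$. In particular, polylogarithmic depth leaves the copy complexity at $n^{2-o(1)}$.

### 5.3 RQ3: Does a graph-state promise help?

**Corollary 3 (Graph states).** *Theorem 3 remains true if the target is promised to be a graph state.*

*Proof.* Every stabilizer state becomes a graph state under single-qubit Clifford gates (Van den Nest et al., 2004). Guessing these gates turns a graph-state learner into a general learner with success probability at least $\frac23\cdot24^{-n}$. For large $n$ this exceeds $2^{-c\kappa n}$, so Theorem 2 applies as in Appendix E.2. The $\Omega(n)$ bound there also holds for the $2^{\binom n2}$ graph states. □

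## 6 Discussion

**Learning takeaway.** On unstructured targets, feedback is useful to the extent that the measurement circuit can encode past outcomes. For $2n\le g\le n^2/\log n$, the product of the optimal number of copies and the gate budget is $\Theta(n^3/\log n)$. Doubling the circuit halves the number of copies, up to constants, throughout this range.

Two questions remain open. For $g<2n$ our bounds differ by a factor $\log n$. The lower bound also assumes stabilizer effects, so it does not cover non-Pauli single-qubit bases or non-Clifford gates.

## GUIDE TO THE SUPPLEMENTARY MATERIAL

| Question | Result and location |
|---|---|
| How likely is a large exposure? | Appendix A: Lemma 1 |
| When is one outcome uninformative? | Appendix B: Lemmas 2 and 3 |
| How can candidate weights grow? | Appendix C: Lemmas 4–6 |
| Why is the whole trajectory slow? | Appendix D: proof of Theorem 2 |
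| Why is the tradeoff tight? | Appendix E: proofs of Theorems 1 and 3 |
| What was known, and what is borrowed? | Appendix F |

## A From Codes to Exposure Counts

For subgroups of a common code, juxtaposition denotes the group they generate. For $W\subseteq U$, write $\operatorname{rk}(U/W)=\operatorname{rk}U-\operatorname{rk}W$.

Let $m=n-\operatorname{rk}W$. A Clifford unitary identifies the code space of $W$ with $m$ qubits, and the codes containing $W$ with the $m$-qubit codes. There are $2^m\prod_{i=1}^m(2^i+1)$ stabilizer states on $m$ qubits. Hence, for uniform $S$ and $j=\operatorname{rk}(U/W)$,
$$\pi_W(U):=\Pr(U\subseteq S\mid W\subseteq S)=\prod_{i=m-j+1}^m\frac1{2(2^i+1)}.\tag{A.1}$$
We omit $W$ when it is trivial. For $W\subseteq V\subseteq U$ we have $\pi_W(U)=\pi_W(V)\pi_V(U)$. We also use that $\mathbb F_2^m$ has at most $4\cdot2^{j(m-j)}$ subspaces of dimension $j$.

**Lemma 1 (Exposure count).** *Let $W$ agree with a stabilizer state $M$. Summing over codes $U$ with $U=W(U\cap M)$ and $\operatorname{rk}(U/W)=j$ gives*
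$$\sum_U2^j\pi_W(U)\le4\cdot2^{-j(j+1)/2}.$$

*Proof.* The elements of $M$ that commute with $W$ generate, together with $W$, a code, because agreement excludes $-I$. Every $U$ in the sum lies between $W$ and this code. There are therefore at most $4\cdot2^{j(m-j)}$ terms. By (A.1), each is at most $2^{-jm+j(j-1)/2}$. □

## B How a Single Outcome Changes a Spread Measure

Put $\gamma=10^{-4}$. We write $\tau$ for the normalized trace on the space under consideration.

### B.1 Observables with small Pauli coefficients

**Lemma 2 (Deviation bound for codes).** *Let $m$ be sufficiently large. Let $O=\sum_wo_ww$ be a Hermitian operator on $m$ qubits whose Pauli coefficients all satisfy $|o_w|\le2^{-m}$. Then, summing over codes of all ranks,*
$$\sum_{U:\ |\operatorname{tr}\rho_UO|>2^{-\gamma m}}\pi(U)\le2^{-\gamma m^2}.$$

*Proof.* Build a chain $V_0\subset V_1\subset\dots\subset V_m$ from the trivial code by adjoining, at each step, a uniformly random signed nonidentity logical Pauli operator. By Clifford invariance, $V_j$ is uniform among the codes of rank $j$.

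Let $O_j$ be the compression of $O$ to the code space of $V_j$, which has $m_j=m-j$ qubits. Each Pauli coefficient of $O_j$ is a signed sum of $2^j$ coefficients of $O$, so its modulus is at most $2^{-m_j}$. Put $q_j=\tau(O_j^2)$. Then $q_0\le1$.

*One step.* If $w$ is adjoined and $\Pi=(I+w)/2$, then
$$q_{j+1}=2\tau(\Pi O_j\Pi O_j)=\tfrac12q_j+\tau(wO_j^2)+\tfrac12\tau(wO_jwO_j).$$
The first expression shows that $q_{j+1}\le2q_j$. For $w$ uniform over all $4^{m_j}$ unsigned Pauli operators, Parseval's identity gives
$$\mathbb E\,\tau(wO_j^2)^2=4^{-m_j}\tau(O_j^4)\le2^{-m_j}q_j^2,$$
$$\mathbb E\,\tau(wO_jwO_j)^2=\sum_v\tau(vO_j)^4\le4^{-m_j}q_j.$$
Excluding the identity at most doubles these bounds.

Let $a=\lfloor m/10\rfloor$ and $z_j=\max\{q_j,2^{-3a/2}\}$. Call step $j<m-a$ *good* if
$$|\tau(wO_j^2)|\le z_j/8\quad\text{and}\quad|\tau(wO_jwO_j)|\le z_j/4.$$
A good step has $q_{j+1}\le\frac34z_j$. Since $m_j>a$, Markov's inequality bounds the conditional probability of a bad step by
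$$128\cdot2^{-a}+32\cdot4^{-a}/z_j\le160\cdot2^{-a/2}.$$

*The whole chain.* For large $m$, the probability of more than $a/4$ bad steps is at most
$$2^m\big(160\cdot2^{-a/2}\big)^{a/4}\le2^{-m^2/1000}.$$
Outside this event,
$$z_{m-a}\le2^{a/4}\max\big\{2^{-3a/2},(3/4)^{m-5a/4}\big\}=2^{-5a/4}.$$
Thus $\|O_{m-a}\|^2\le2^aq_{m-a}\le2^{-a/4}$. Every $V_j$ with $j\ge m-a$ then satisfies $|\operatorname{tr}\rho_{V_j}O|\le2^{-a/8}\le2^{-\gamma m}$.

*Summing over ranks.* A code of rank $j$ always satisfies $|\operatorname{tr}\rho_UO|\le2^{j-m}$. Only ranks $j>(1-\gamma)m\ge m-a$ can therefore contribute. The total $\pi$-weight of one such rank equals the number of rank-$j$ subgroups of a stabilizer state, which is at most $4\cdot2^{\gamma m^2}$. The required sum is at most $4(m+1)2^{\gamma m^2-m^2/1000}\le2^{-\gamma m^2}$. □

### B.2 A variance bound for every measurement

**Lemma 3 (Spread measures give little signal).** *Let $m=n-\operatorname{rk}W$ be sufficiently large and let $A\ge1$. Let $\mu$ be a measure on codes $U\supseteq W$ with total mass $|\mu|\le A$. Suppose that*

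- *$\mu\{U:U\supseteq W'\}\le A2^{-m}$ whenever $\operatorname{rk}(W'/W)=1$;*
- *$\mu(U)\le2^{\gamma m^2/2}\pi_W(U)$ for every $U$.*

*For any measurement $p$, draw $M$ with probability $p(M)\ell_M(W)$. Then*
$$F(M)=\sum_U\mu(U)\frac{\ell_M(U)}{\ell_M(W)}$$
*has mean $|\mu|$ and variance at most $2A^22^{-\gamma m}$. The formula for the mean holds for every $\mu$.*

*Proof.* Work in the code space of $W$ and write
$$\sum_U\mu(U)2^m\rho_U=|\mu|I+H.$$
The operator $H$ is traceless. Its coefficient at a nonidentity Pauli operator $w$ is $\mu\{U\ni w\}-\mu\{U\ni-w\}$, of modulus at most $A2^{-m}$.

Let $\xi_M$ be the normalized compression of $\rho_M$ to the code space. Then $F(M)=|\mu|+\operatorname{tr}(\xi_MH)$, and completeness of the POVM gives $\mathbb E\xi_M=I/2^m$. This proves the formula for the mean. It also gives
$$\operatorname{Var}F\le\mathbb E\operatorname{tr}(\xi_MH^2)=\tau(H^2)=\sum_U\mu(U)\operatorname{tr}(\rho_UH).$$

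Apply Lemma 2 to $H/A$. The exceptional codes have $\mu$-mass at most $2^{-\gamma m^2/2}$, and $|\operatorname{tr}\rho_UH|\le A$ for every code. Hence
$$\operatorname{Var}F\le A^22^{-\gamma m}+A2^{-\gamma m^2/2}\le2A^22^{-\gamma m}.\qquad\square$$

## C Candidate Weights and Coincidences

### C.1 Parameters

Set $\varepsilon=\gamma/16$ and $\beta=\varepsilon^2/20$. Choose a sufficiently large constant $C_0$, then a sufficiently large $C$, then a sufficiently small $c$. In the setting of Theorem 2, define
$$B=\lfloor\beta n\rfloor,\qquad R=\lfloor\beta r\rfloor,\qquad K=\lceil C_0\kappa\rceil,\qquad\theta=\frac1{4n^2}.$$
A rank-one POVM has at least $2^n$ effects, so $\kappa\ge1$ and $n\ge C$. We may therefore assume that $n$ is large and that
$$K\le R\le B,\qquad T\le\frac{RB}{C_0K}\le n^2,\qquad L\le B^2/4.\tag{C.1}$$

By averaging, it suffices to treat deterministic learners. Write $M_t$ for outcome $t$ and $p_t$ for the measurement chosen from $M_1,\dots,M_{t-1}$. Abbreviate
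$$\ell_t=\ell_{M_t},\qquad x_t(U)=\operatorname{rk}(U\cap M_t).$$
For a set $D\subseteq[T]$ of omitted steps, define the accumulated exposure
$$e_t^D(U)=\sum_{u\le t,\ u\notin D}x_u(U),\qquad e_t=e_t^\varnothing.$$
Omitting a step changes only the weights used in the analysis. The learner's run is unchanged.

### C.2 Candidate measures

Call $U$ *$t$-admissible* if $1\le\ell_u(U)\le2^B$ for all $u\le t$. For codes $W\subseteq U$ and a *type* $\alpha\in\{\mathrm{full},\mathrm{span}\}\cup\mathcal D$, we define a weight $\omega_t^\alpha(W,U)$. It is zero unless $U$ is $t$-admissible and satisfies the condition for its type.

- **Type full.** The condition is $\operatorname{rk}U=n$, and the weight is $1$.
- **Type span.** The condition is $U=W\prod_{u\le t}(U\cap M_u)$, and the weight is $\theta^{\operatorname{rk}(U/W)}$.
- **Type $M\in\mathcal D$.** Put $W_0=W(U\cap M)$. The condition is that $U$ agrees with $M$ and $U=W_0\prod_{u\le t}(U\cap M_u)$. The weight is
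$$\tfrac18\,2^{K\operatorname{rk}(W_0/W)-K^2/2}\,\theta^{\operatorname{rk}(U/W_0)}.$$

The last type favors candidates of which $M$ exposes a large part.

Define a truncated log-likelihood by
$$\Delta_t^D(W,U)=\min_{W\subseteq V\subseteq U}\big[e_t^D(U)-e_t^D(V)+B\operatorname{rk}(V/W)\big].\tag{C.2}$$
The *candidate measure* on codes $U\supseteq W$ and its mass are
$$\mu_t^{\alpha,W,D}(U)=\pi_W(U)\,\omega_t^\alpha(W,U)\,2^{\Delta_t^D(W,U)},\qquad Y_t^\alpha(W,D)=|\mu_t^{\alpha,W,D}|.$$
We suppress indices that are fixed. Let $F_t(M)$ be the function of Lemma 3 for the measure $\mu_{t-1}$, with $F_t(M)=0$ when $\ell_M(W)=0$.

**Lemma 4 (Evolution of candidate measures).** *The following hold for every history and every type.*

1. *$Y_0\le1$. If $t\notin D$, then $Y_t\le(1+n^{-2})F_t(M_t)$. If $t\in D$, then $Y_t\le(1+n^{-2})Y_{t-1}$.*
2. *If $\operatorname{rk}(W'/W)=1$ and $m=n-\operatorname{rk}W$, then $\mu_t^{W,D}\{U\supseteq W'\}\le2^{2B-m}Y_t(W',D)$.*
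3. *$Y_t(W,D)\le2^BY_t(W,D\cup\{u\})$ for every $u$.*
4. *$\mu_t^{W,D}(U)\le2^{2Bn}\pi_W(U)$ and $Y_t(W,D)\le3\cdot2^{Bn}$.*

*Proof.* **Part 1.** For types full and span, $Y_0=1$. For type $M$, the mass is zero unless $W$ agrees with $M$. In that case Lemma 1 and the inequality $Kj-K^2/2\le j^2/2$ give
$$Y_0\le\tfrac12\sum_{j\ge0}2^{-3j/2}\le1.$$

Now let $U$ have positive weight at time $t$. For type full, put $U^-=U$. For the other types, obtain $U^-$ by deleting the factor $U\cap M_t$ from the product that generates $U$.

The codes $U^-$ and $U$ have the same intersections with $M_1,\dots,M_{t-1}$. For type $M$, they also have the same intersection with $M$. Thus, with $j=\operatorname{rk}(U/U^-)$,
$$U=U^-(U\cap M_t),\qquad\omega_t(W,U)=\theta^j\omega_{t-1}(W,U^-),\qquad\ell_t(U)=2^j\ell_t(U^-)>0.$$
Inserting a minimizer for $\Delta_{t-1}^D(W,U^-)$ into (C.2) shows that
$$\Delta_t^D(W,U)\le\Delta_{t-1}^D(W,U^-)+\mathbf 1_{t\notin D}\big(x_t(U)-x_t(W)\big).$$
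For $t\notin D$ we obtain
$$\mu_t(U)\le\mu_{t-1}(U^-)\,\frac{\ell_t(U^-)}{\ell_t(W)}\cdot\theta^j2^j\pi_{U^-}(U).$$
For $t\in D$ the same bound holds without the likelihood ratio. For fixed $U^-$, Lemma 1 bounds the sum of $\theta^j2^j\pi_{U^-}(U)$ over $U$ by
$$1+4\sum_{j\ge1}\theta^j2^{-j(j+1)/2}\le1+n^{-2}.$$
Summing over $U^-$ proves Part 1.

**Part 2.** Replacing $W$ by $W'\subseteq U$ preserves the condition of each type. It does not increase the exponent of $\theta$, and it lowers $\operatorname{rk}(W_0/W)$ by at most one. Hence $\omega_t(W,U)\le2^K\omega_t(W',U)$.

Equation C.2 gives $\Delta_t^D(W,U)\le\Delta_t^D(W',U)+B$, and (A.1) gives $\pi_W(U)\le2^{-m}\pi_{W'}(U)$. Multiply these bounds and use $K\le B$.

**Part 3.** For admissible $U$, omitting one step lowers each bracket in (C.2) by at most $B$.

**Part 4.** Taking $V=U$ shows that $\Delta_t^D\le Bn$. Also $\omega_t\le2^{Kn}\le2^{Bn}$, which gives the first claim. When all steps are omitted, $\Delta_t^{[T]}=0$. Part 1 therefore gives
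$$Y_t(W,D)\le2^{Bn}Y_t(W,[T])\le2^{Bn}(1+n^{-2})^T\le3\cdot2^{Bn}.\qquad\square$$

### C.3 Growth requires coincidences

Let $\nu_t$ be the standard deviation of $F_t(M)$ when $M$ has law $p_t(M)\ell_M(W)$. Call step $t$ a *coincidence for $(\alpha,W,D)$* if $t\notin D$ and
$$F_t(M_t)>Y_{t-1}+2^{\varepsilon n}\nu_t.\tag{C.3}$$
For fixed $(\alpha,W,D)$, this event depends only on $M_1,\dots,M_t$.

Every outcome satisfying (C.3) has $\ell_M(W)\ge1$. Chebyshev's inequality therefore gives, for every past,
$$\sum_{M\text{ satisfying (C.3)}}p_t(M)\le2^{-2\varepsilon n}.\tag{C.4}$$

**Lemma 5 (Amplification).** *Suppose that $\operatorname{rk}W\le n/2$, that $Y_t(W,D)>4$, and that no step $u\le t$ is a coincidence for $(\alpha,W,D)$. Then there are $t'<t$ and $W'$ with $\operatorname{rk}(W'/W)=1$ such that*
$$Y_{t'}(W',D)\ge2^{\varepsilon n}Y_t(W,D).$$

*Proof.* Let $y=\max_{u\le t}Y_u(W,D)>4$. If the conclusion fails, then $Y_u(W',D)\le2^{\varepsilon n}y$ for all $u<t$ and all such $W'$.

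We have $m\ge n/2$ and $2Bn\le\gamma m^2/2$. By Parts 2 and 4 of Lemma 4, Lemma 3 applies to each $\mu_{u-1}^{W,D}$ with $A=2^{2B+\varepsilon n}y$. Since $\gamma m\ge8\varepsilon n$,
$$2^{\varepsilon n}\nu_u\le\sqrt2\,2^{2B-2\varepsilon n}y\le2^{-\varepsilon n}y.$$
There are no coincidences, so Part 1 gives
$$Y_u\le(1+n^{-2})\big(Y_{u-1}+2^{-\varepsilon n}y\big)$$
for every $u\le t$. Iterating yields $y\le3(1+n^22^{-\varepsilon n}y)$. For large $n$ this contradicts $y>4$. □

For a fixed type, consider two moves on a pair $(W,D)$. An *extension* adjoins one generator to $W$. An *omission* adds to $D$ a step that is a coincidence for the current $(\alpha,W,D)$.

**Lemma 6 (Short witnesses).** *If $\operatorname{rk}G\le n/4$ and $Y_t^\alpha(G,D)>4$, then some sequence of moves from $(G,D)$ has $b\ge1$ omissions and at most $\varepsilon b/10$ extensions.*

*Proof.* Maintain a triple $(W,D,t)$, starting with $W=G$. If a coincidence exists among the steps up to $t$, omit it. By Part 3 of Lemma 4, this divides the mass by at most $2^B$. Otherwise apply Lemma 5, which extends $W$, changes $t$, and multiplies the mass by at least $2^{\varepsilon n}$.

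Stop when the mass is at most $4$ or when $\lfloor n/4\rfloor$ extensions have been made. The process ends because each omission enlarges $D\subseteq[T]$. After $i$ extensions and $b$ omissions, the mass exceeds $4\cdot2^{\varepsilon ni-Bb}$.

If the final mass is at most $4$, then $Bb>\varepsilon ni$. Otherwise $i\ge n/5$, and Part 4 of Lemma 4 gives
$$\varepsilon ni-Bb<Bn\le\varepsilon ni/2.$$
In both cases $b\ge1$ and $i\le2\beta b/\varepsilon=\varepsilon b/10$. □

## D From Single Steps to the Whole Trajectory

Call $S$ *generic* if $|S\cap M|\le2^B$ for every $M\in\mathcal D$. Lemma 1 with trivial $W$, together with a union bound, gives
$$\Pr(S\text{ is not generic})\le4\cdot2^{L-B^2/2}\le4\cdot2^{-B^2/4}.\tag{D.1}$$
Observed outcomes always agree with $S$. Hence all subgroups of a generic target are admissible at all times.

### D.1 The revealed span

Define codes $G_t\subseteq S$ from the target and the outcomes, starting with $G_0=\{I\}$. Put
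$$k_t=x_t(S)-x_t(G_{t-1}),$$
and call step $t$ *large* if $k_t>K$. Set
$$G_t'=\begin{cases}G_{t-1}(S\cap M_t)&\text{if $t$ is large,}\\G_{t-1}&\text{otherwise.}\end{cases}$$
Let $G_t$ maximize $e_t(U)-B\operatorname{rk}U$ over $G_t'\subseteq U\subseteq S$, with a fixed rule for ties.

Write $d_t=\operatorname{rk}(G_t/G_t')$, and let $\Lambda_t$ be the sum of $k_u$ over the large steps $u\le t$. Then
$$\operatorname{rk}G_t=\Lambda_t+\sum_{u\le t}d_u.$$

**Lemma 7 (Invariants).** *For every $t$:*

1. *If $G_t\subseteq V\subseteq S$, then $e_t(V)-e_t(G_t)\le B\operatorname{rk}(V/G_t)$.*
2. *$x_t(S)-x_t(G_t)\le x_t(S)-x_t(G_t')\le K$.*
3. *$G_t=G_t'\prod_{u<t}(G_t\cap M_u)$.*
4. *$\sum_{u\le T}d_u\le R/C_0$.*

*Proof.* Part 1 follows from maximality, and Part 2 from the definition of $G_t'$.

For Part 3, let $V$ be the displayed product. Then
$$e_t(G_t)-e_t(V)=x_t(G_t)-x_t(V)\le\operatorname{rk}(G_t/V).$$
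By maximality, the left side is at least $B\operatorname{rk}(G_t/V)$. Since $B>1$, we get $V=G_t$.

For Part 4, put $X_t=e_t(S)-e_t(G_t)\ge0$. Part 2 gives $e_t(S)-e_t(G_t')\le X_{t-1}+K$, and maximality gives $e_t(G_t)-e_t(G_t')\ge Bd_t$. Thus $X_t\le X_{t-1}+K-Bd_t$. Summing and using (C.1) yields $\sum_ud_u\le TK/B\le R/C_0$. □

Let $\mathcal E$ be the event that $S$ is generic and $\Lambda_T>R$. The next two subsections bound its probability.

On $\mathcal E$, let $\sigma$ be the first time with $\Lambda_\sigma>R$. There are at most $2R/K$ large steps up to $\sigma$, and
$$\operatorname{rk}G_\sigma\le R+B+R/C_0\le n/4.$$
Let $t_1<\dots<t_J=\sigma$ be the times up to $\sigma$ at which $G_t$ changes. Then $J\le2R/K+R/C_0$. Define
$$H_0=\{I\},\qquad H_j=G_{t_j}\quad(1\le j\le J),\qquad H_{J+1}=S,\qquad t_{J+1}=\sigma+1.$$
For $j\le J$, set $\alpha_j=M_{t_j}$ if $t_j$ is large and $\alpha_j=\mathrm{span}$ otherwise. Set $\alpha_{J+1}=\mathrm{full}$.

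Say that $D$ *controls the run* if
$$Y_{t_j-1}^{\alpha_j}(H_{j-1},D)\le4\qquad\text{for all }1\le j\le J+1.\tag{D.2}$$

### D.2 Few omissions control the run

Put $h=5R/(\varepsilon C_0)$.

**Lemma 8 (Counting coincidences).** *The probability that $\mathcal E$ occurs and no set of size at most $h$ controls the run is at most $2\cdot2^{-nR/C_0}$.*

*Proof.* Start with $D=\varnothing$. Whenever (D.2) fails for some $j$, apply Lemma 6 to that index and keep the enlarged set $D$. Each application adds an element, so the process ends with a controlling set.

If this set has size $b$, the process has made $b$ omissions at distinct times, at most $\varepsilon b/10$ extensions, and at most $b$ applications of Lemma 6. We condition on a generic $S$ and count descriptions of such processes.

*The list of types and codes.* Given $S$, the list $(\alpha_j,H_{j-1})_{j\le J+1}$ is determined by a word with three kinds of letters:

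- at most $2R/K$ letters begin a large update and name an element of $\mathcal D$;
- at most $R/C_0$ letters begin any other update;
- at most $R/C_0$ letters adjoin a named element of $S$.

Since $K\ge C_0L/n$ and $R\ge K\ge C_0$, the number of lists is at most
$$3^{2R/K+2R/C_0+1}\,2^{2RL/K+nR/C_0}\le2^{4nR/C_0}.$$
The times $t_j$ need not be recorded, because the definition of a coincidence does not involve them.

*The moves.* An application of Lemma 6 names one of at most $n+1$ indices. An omission names one of at most $n^2$ steps. An extension names one of at most $2^{2n+1}$ signed Pauli operators. For large $n$, the number of move sequences with $b$ omissions is at most
$$3^{3b+1}(n+1)^b\,n^{2b}\,2^{(2n+1)\varepsilon b/10}\le2^{\varepsilon nb/2}.$$

*Probability of one description.* A fixed description asserts that $b$ specified distinct steps are coincidences, each for a specified triple $(\alpha,W,D)$. Given $S$ and the past, outcome $M$ has probability $p_t(M)\ell_M(S)\le2^Bp_t(M)$. By (C.4), each asserted event has conditional probability at most $2^{B-2\varepsilon n}\le2^{-3\varepsilon n/2}$. Taking these events in chronological order bounds their joint probability by $2^{-3\varepsilon nb/2}$.

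The probability in the lemma is therefore at most
$$2^{4nR/C_0}\sum_{b>h}2^{-\varepsilon nb}\le2\cdot2^{-nR/C_0}.\qquad\square$$

### D.3 Controlled runs rarely contain many large exposures

**Lemma 9 (Change of measure).** *The probability that $\mathcal E$ occurs and some set of size at most $h$ controls the run is at most $2^{-KR/4}$.*

*Proof.* Fix $D$ with $|D|\le h$.

*A comparison tree.* We build a weighted tree whose paths carry outcomes and a current code $G$, initially trivial. At step $t$, first choose $M_t$ with weight $p_t(M_t)\ell_t(G)$. These weights sum to one. Then take one of the following branches:

- keep $G$, with weight $1$;
- choose $\alpha\in\{\mathrm{span},M_t\}$ with $Y_{t-1}^\alpha(G,D)\le4$, and replace $G$ by $U$ with weight $\mu_{t-1}^{\alpha,G,D}(U)/(8n^2)$.

These branches have total weight at most $1+n^{-2}$.

After any step $t\le T$ with $Y_t^{\mathrm{full}}(G,D)\le4$, the path may also end at a stabilizer state $S$, with weight $\mu_t^{\mathrm{full},G,D}(S)$. The weight of a path is the product of its branch weights. All terminated paths together have weight at most
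$$4T(1+n^{-2})^T\le12n^2.\tag{D.3}$$

*The path of a true run.* Consider a tuple $(S,M_1,\dots,M_\sigma)$ in $\mathcal E$ that is controlled by $D$. Its probability is
$$P=\pi(S)\prod_{u\le\sigma}p_u(M_u)\ell_u(S).$$
By (D.2), its outcomes and revealed spans form a terminated path. Distinct tuples give distinct paths. Let $Q$ be the weight of this path.

At time $t_j-1$, the revealed span is $H_{j-1}$. Part 1 of Lemma 7 remains true with $e^D$ in place of $e$, since every omitted term $x_u(V)-x_u(H_{j-1})$ is nonnegative. The minimum in (C.2) is therefore attained at $V=H_{j-1}$:
$$\Delta^D_{t_j-1}(H_{j-1},H_j)=e^D_{t_j-1}(H_j)-e^D_{t_j-1}(H_{j-1}).$$
Sum over $j\le J+1$. For each $u$, the terms with $t_j>u$ telescope, giving
$$\sum_j\Delta^D_{t_j-1}(H_{j-1},H_j)=\sum_{u\le\sigma,\ u\notin D}\big(x_u(S)-x_u(G_u)\big).$$
The factors $\pi_{H_{j-1}}(H_j)$ multiply to $\pi(S)$. Hence
$$\frac QP=\prod_{u\le\sigma}\frac{\ell_u(G_{u-1})}{\ell_u(G_u)}\ \prod_{u\le\sigma,\ u\in D}\frac{\ell_u(G_u)}{\ell_u(S)}\ \prod_{j\le J}\frac{\omega^{\alpha_j}_{t_j-1}(H_{j-1},H_j)}{8n^2}.\tag{D.4}$$

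*Bounding the ratio.* Put $d=\sum_{u\le\sigma}d_u\le R/C_0$. The first product in (D.4) is at least $2^{-\operatorname{rk}G_\sigma}=2^{-\Lambda_\sigma-d}$. The second is at least $2^{-Kh}$, by Part 2 of Lemma 7.

Part 3 of Lemma 7 verifies the generating condition for every weight in the third product. An update at a step $t$ that is not large has weight $\theta^{d_t}$. At a large step we have $W_0=G_t'$, so the weight is
$$\tfrac18\,2^{Kk_t-K^2/2}\theta^{d_t}\ge\tfrac18\,2^{Kk_t/2}\theta^{d_t}.$$
Consequently,
$$\log\frac QP\ge\Big(\frac K2-1\Big)\Lambda_\sigma-d-Kh-(J+d)\log(64n^2).$$
Here $\Lambda_\sigma>R$, $J+d\le4R/C_0$, $\log(64n^2)\le K$, and $h=5R/(\varepsilon C_0)$. For sufficiently large $C_0$, the right side is at least $KR/3+Kh$.

By (D.3), the tuples controlled by $D$ have total probability at most $12n^22^{-KR/3-Kh}$. There are at most $(n^2+1)^h\le2^{Kh}$ choices of $D$. Summing over them gives $12n^22^{-KR/3}\le2^{-KR/4}$. □

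### D.4 Proof of Theorem 2

If $S$ is generic and $\mathcal E$ fails, then $\operatorname{rk}G_T\le2R$. In that case Part 2 of Lemma 7 gives
$$\prod_{t\le T}\ell_t(S)\le2^{TK+2R}\prod_{t\le T}\ell_t(G_{t-1}).\tag{D.5}$$

An increasing sequence of codes $G_0,\dots,G_T$ that starts at $\{I\}$ and has final rank at most $2R$ is specified by at most $2R$ pairs consisting of a time and a signed Pauli operator. There are at most $(n^22^{2n+1}+1)^{2R}\le2^{5nR}$ such sequences.

For each fixed sequence, $\prod_tp_t(M_t)\ell_t(G_{t-1})$ is a probability distribution on transcripts. Each transcript determines the learner's output. By (A.1), the prior probability that $S$ contains $r$ given independent Pauli operators up to sign is at most
$$\prod_{i=n-r+1}^n(2^i+1)^{-1}\le2^{-nr/2}.$$

Apply (D.5) and sum over targets, transcripts, and sequences. The probability of success with $\operatorname{rk}G_T\le2R$ is at most
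$$2^{5nR+TK+2R-nr/2}\le2^{7nR-nr/2}\le2^{-nr/4}.$$
Adding (D.1) and Lemmas 8 and 9 bounds the total success probability by
$$4\cdot2^{-B^2/4}+2\cdot2^{-nR/C_0}+2^{-KR/4}+2^{-nr/4}.$$
Since $C\kappa\le r\le n$, this is at most $2^{-c\kappa r}$ for suitable $C$ and $c$. □

## E The Matching Learner and Its Gate Cost

### E.1 Proof of Theorem 1

Let $\bar S\subseteq\mathbb F_2^{2n}$ be the unsigned target.

*Progress.* An outcome in basis $E$ is uniform among the sign patterns consistent with $S$ on $E\cap\bar S$. Hence $f$ is a uniform linear functional vanishing on $E\cap\bar S$, and $y$ is uniform on
$$(E\cap\bar S)^\perp=E+\bar S.$$
The updated space $E'$ is Lagrangian and contains $E\cap\bar S$.

We may write $y=a+v$, with $a\in E$ and $v\in\bar S$ independent and uniform. If $\langle a,v\rangle=0$, then $a\in E\cap y^\perp$, and so $v\in E'$. For every $v$, this happens with probability at least $1/2$.

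Suppose first that step 3 always extracts $E\cap\bar S$ exactly. Let $V$ be the span of the stored relations and the current $E\cap\bar S$. This space never shrinks, even at a restart. While $V\ne\bar S$, we have $v\notin V$ with probability at least $1/2$. Each update therefore enlarges $V$ with probability at least $1/4$.

Reaching dimension $r$ takes at most $4r$ updates in expectation. By Markov's inequality, $24r$ updates suffice with probability at least $5/6$.

*Extraction.* An element of $E\setminus\bar S$ has constant eigenvalue over the batch with probability $2^{-3n-9}$. A union bound over $2^n$ elements and at most $24n$ rounds bounds the probability of any error by $1/6$. The number of copies is
$$\lceil24r/k\rceil(2k+3n+10)=O(nr/k).$$
All classical steps are linear algebra over $\mathbb F_2$. A basis is specified by at most $k$ vectors $y$, and an outcome by $n$ further bits. The dictionary thus has size $2^{O(nk)}$.

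*Gates.* Every basis meets the span of the $Z_i$ in dimension at least $n-k$. Its projection onto the $X$ coordinates therefore has dimension $j\le k$. Row reduction gives this projection a basis $e_i+b_i$, where $i$ ranges over $j$ pivot qubits and each $b_i$ is supported off the pivots.

Apply a CNOT from each pivot $i$ to every qubit in the support of $b_i$. The transformed basis contains $Z_q$ for every nonpivot $q$, and what remains is a Lagrangian on the pivots. Any $j$-qubit Clifford unitary has a circuit with $O(j^2/\log(2j))$ gates (Aaronson & Gottesman, 2004), so such a circuit completes the measurement.

To implement the CNOT stage, split the pivots into blocks of size at most $s$. For each nonempty subset of a block, compute its parity onto one of its members, add that parity to all targets controlled by exactly this subset of the block, and uncompute. Each block costs at most $n+2s2^s=(1+o(1))n$ gates. This gives the stated bound. □

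### E.2 Proof of Theorem 3

*Counting outcomes.* Let $g\le n^2$. Measuring all qubits at the end of a circuit only refines the measurement. After this refinement, each nonzero branch has an effect proportional to a stabilizer state.

A branch is a fixed sequence of gates and single-qubit Pauli projectors. Ancillas untouched by two-qubit gates contribute only scalars. We may therefore assume that there are $n+2g$ wires and, after padding with identities, exactly $g$ two-qubit gates.

These gates cut the wires into $n+4g$ segments. Up to a scalar, each nonzero segment is one of the $24$ single-qubit Clifford unitaries or one of the $36$ operators $|a\rangle\langle b|$ formed from Pauli eigenstates. Each two-qubit gate has $O((n+2g)^2)$ possibilities. All $g$-gate measurements thus share a dictionary with
$$L=O(n+g\log n),\qquad\kappa=O\big((1+g/n)\log n\big).$$

*Lower bounds.* If $C\kappa\le n$, Theorem 2 with $r=n$ gives
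$$N(n,g)=\Omega\Big(\frac{n^3}{(n+g)\log n}\Big).\tag{E.1}$$
Moreover, $T$ copies occupy a space of dimension $2^{nT}$, while there are at least $2^{n^2/2}$ targets. The average success probability is therefore at most $2^{nT-n^2/2}$, so $N(n,g)=\Omega(n)$ for all $g$. This also implies (E.1) when $C\kappa>n$ or $g>n^2$.

*Upper bound for $g\ge2n$.* Apply Theorem 1 with $r=n$ and
$$k=\min\big\{n,\ s\max(1,\lfloor c'g/n\rfloor)\big\},$$
where $c'>0$ is a small constant. If $k\le s$, the gate count is $(1+o(1))n\le g$. Otherwise it is $O(nk/\log n)=O(c'g)$, which is at most $g$ for small $c'$. The number of copies is
$$O(n^2/k)=O\Big(n+\frac{n^3}{g\log n}\Big).$$
The upper bound for $g<2n$ is the product procedure below. □

### E.3 The elementary product procedure

Measure $O(n)$ copies in the computational basis to find the $X$-projection $V$ of $\bar S$. Choose pivot coordinates for $V$, and exchange $X$ and $Z$ on all other qubits.

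The new $X$-projection is injective. Indeed, an element of its kernel had zero $X$-part on the pivots, so it was $Z^z$ for some $z\in V^\perp$. This $z$ also vanishes off the pivots, and hence $z=0$.

In the new frame, each qubit $i$ therefore has a relation with $X$ or $Y$ at $i$ and only $I$ or $Z$ elsewhere. These $n$ relations are independent. Trying both settings for each $i$, with $O(n)$ copies per setting, finds all of them with high probability from $O(n^2)$ copies.

## F Earlier Bounds and Borrowed Ideas

**Single-copy stabilizer learning.** The quadratic lower bound of Arunachalam et al. (2023) applies to nonadaptive measurements. Arunachalam & Schatzki (2026) prove a nonadaptive tradeoff $\Theta(n^2/k)$ with $k$ qubits of memory and ask for adaptive learning lower bounds. Bittel et al. (2026) show that no superlinear bound holds for unrestricted single-copy measurements. Theorem 3 identifies the Clifford gate budgets for which one does. Cho & Kim (2026) prove an adaptive lower bound exponential in the stabilizer nullity, a parameter that is zero for our targets.

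**Product measurements.** Ouyang & Tomamichel (2022) and De Francesco (2026) study sparse graph states. The latter proves tight nonadaptive bounds and observes that geometric entanglement limits the information gained per adaptive separable measurement. Combining that observation with the $n-\widetilde O(\sqrt n)$ geometric entanglement of random graph states (Ghosh et al., 2025) gives $\widetilde\Omega(n^{3/2})$ copies. This is the strongest adaptive bound we can extract from earlier work, and it also covers non-Pauli bases. The notions of exposed rank and verified span, and the question about unverified statistics, come from Anonymous (2027).

**Techniques.** Likelihood comparison along a learning tree is standard (Chen et al., 2021). Lowe & Nayak (2022) restrict the number of available measurements to obtain adaptive lower bounds for general tomography. Our revealed span follows the idea of density-restoring partitions (Göös et al., 2017), and truncating overly likely hypotheses follows Raz (2017). The counting in Lemma 8 is in the spirit of Moser & Tardos (2010). Lemma 2 is related to global hypercontractivity on spaces of linear maps (Ellis et al., 2023), though its proof is direct.

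The update in Algorithm 1 and its progress probability $1/4$ are due to Bittel et al. (2026), who build on computational difference sampling (Grewal et al., 2023). We add the restarts and the gate accounting, which uses block elimination as in Patel et al. (2008). Appendix E.3 combines the standard reduction to graph form with row-by-row learning as in Arunachalam et al. (2023).
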